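\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{defi}{Definition}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\eff}{eff}

\title{The Exact Minimax Regret of Nonparametric Classification,\\ With and Without Data Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the smoothness condition of Chaudhuri and Dasgupta and a margin condition, many classifiers share the same rate of convergence, including the $k$-nearest neighbor rule and its divide-and-conquer version bigNN. We determine the exact asymptotic minimax regret over all classifiers. It is the value of a Gaussian sign problem on the half-line, and it is attained by a rule that sees only the labels of the ordered neighbors. Under the moment form of the margin condition the value has a closed form, and a weighted nearest neighbor rule with Samworth's weight profile is exactly minimax. Under the usual tail form, a nonlinear rule is strictly better. We then consider data held by many machines, each answering a query with one of $q$ symbols. Whatever the local algorithms and the aggregation, at most a fraction $e_q$ of the sample size is retained, where $1-e_q$ is the Gaussian quantization error. A quantized neighbor vote attains this under the moment condition; for one bit, $e_2=2/\pi$. Finally, with smoothness exponent $\alpha$ and margin exponent $\beta$, the exact minimax regret can be reached without knowing any parameter if $\alpha\beta<1$, while for $\alpha\beta\ge1$ adaptation loses even the rate.
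\end{abstract}

\section{Introduction}
This article asks how accurate a binary classifier can be, both when the training data are in one place and when they are split. The $k$-nearest neighbor ($k$NN) rule applied to all $N$ observations is the usual benchmark, and we call it the oracle. When the data sit on $s$ machines, the bigNN classifier of Qiao, Duan and Cheng \cite{QDC19} takes a majority vote over the local $k$NN predictions. Their main finding is that bigNN has the rate of convergence that Chaudhuri and Dasgupta \cite{CD14} proved for the oracle. They point out at the end that rates can neither rank two such classifiers nor identify a best way of splitting. Rates also leave a more basic question open: could a classifier of a completely different kind do the same job with a small fraction of the data?

Later work on distributed nearest neighbors has mostly stayed with rates. Ryu and Kim \cite{RK22} allow a fixed number of local neighbors, and Liu, Xu and Shang \cite{LXS21} choose that number from the data, at the price of a logarithmic factor. For regression, minimax rates under communication constraints are studied in \cite{ZL18,SvZ20}.

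Finer comparisons are available at a fixed smooth distribution on $\R^d$. Samworth \cite{Sam12} expanded the regret of weighted nearest neighbor rules and found the optimal weights (OWNN). Duan, Qiao and Cheng \cite{DQC18}, whose work is the closest to ours, showed that majority voting over $s=N^\gamma$ such rules, with $\gamma<2/(d+4)$, multiplies the regret by $(\pi/2)^{4/(d+4)}$. These results compare neighbor rules with one another. They cannot bound all classifiers, since at a fixed distribution the Bayes rule has no regret. The minimax lower bound of Audibert and Tsybakov \cite{AT07} does cover all classifiers, but only up to an unspecified factor, and only in a range that corresponds to $\alpha\beta\le1$ below.

Exact minimax risks are known in function estimation, notably from Pinsker \cite{Pin80} and Korostelev \cite{Kor93}. For agnostic learning of VC classes, Kontorovich and Pinelis \cite{KP19} obtained exact lower bounds. We know of no such result for the classification regret over a smoothness class. We borrow several ideas. The hardest two-point subproblem and the kernel it produces come from optimal recovery \cite{Kor93,Don94}, and have been used for Gaussian sign decisions in \cite{Sto12,Yat21}. That nonlinear rules can slightly beat the best linear one goes back to \cite{SS82}. The factor $2/\pi$ is familiar from one-bit mean estimation \cite{KD22}, and bounding information by quantizing the score is the method of \cite{BHO20}.

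We show that classification in a general metric space has, asymptotically, the same minimax regret as a sign problem for one Brownian motion with drift. The main new step is a construction in $\R^3$ that plants many independent copies of this problem, so that distances, coordinates and unlabeled geometry add nothing to the neighbors' labels. From it we obtain an exactly minimax classifier, the efficiencies of $k$NN and bigNN against all competitors, and a limit on all protocols with short messages. We also find the boundary between free and costly adaptation. The lower bounds hold for all $\alpha,\beta>0$, so they also show that the rate of \cite{CD14} is optimal when $\alpha\beta>1$, including the cases where it is faster than $1/N$. Proofs are in the supplement.

\section{Background and key assumptions}
Let $(\Xc,\rho)$ be a separable metric space, with open and closed balls $B^o(x,r)$ and $B(x,r)$. The covariate $X$ has law $\mu$. We code the label as $Y\in\{-1,1\}$ and write $f(x)=\E(Y|X=x)=2\eta(x)-1$, where $\eta$ is the class conditional probability. For a set $B$ of positive mass, $f(B)$ is the $\mu$-average of $f$ over $B$.

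\subsection*{Regret and nearest neighbor rules}
The regret of a possibly randomized classifier $\hat g$, trained on $N$ independent observations, is its expected excess risk,
\[\Regret(\hat g)=\E\big[|f(X)|\,\ind\{\hat g(X)\ne\sign f(X)\}\big].\]
For a query $x$, let $Y_{(1)},Y_{(2)},\dots$ be the training labels in order of distance from $x$. Ties in distance and in votes are broken at random. A weighted nearest neighbor rule returns the sign of a weighted sum of the $Y_{(i)}$.

\subsection*{Key assumptions}
Fix $\alpha,\beta>0$ and $C_0\ge1$. The $(\alpha,L)$-smoothness condition \cite{CD14,RK22} is
\begin{equation}\tag{S}\label{S}
|f(B(x,r))-f(x)|\le L\,\mu(B^o(x,r))^\alpha\qquad\text{for all }x\in\supp(\mu),\ r>0.
\end{equation}
This is the condition used in the analysis of bigNN in \cite{QDC19}, where it is deduced from a stronger pointwise one. Our upper bounds hold under either version, but our lower bounds are for \eqref{S}. We assume
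\[L>L_0(\alpha):=\max_{1/2\le m\le1}(2m-1)/m^{1+\alpha}.\]
For $\alpha\le1$ this means $L>1$. It is a mild requirement, since for $L<1$ the function $\eta$ cannot take both the values $0$ and $1$.

We use the margin condition in its usual tail form and in a moment form:
\begin{gather}
\mu(|f|\le\tau)\le C_0\tau^\beta\quad\text{for all }\tau>0,\tag{M}\label{M}\\
\int_{|f|\le1/2}|f|^{-\beta}\,d\mu\le C_0.\tag{M$^\circ$}\label{Mo}
\end{gather}
Up to the constant, \eqref{Mo} implies \eqref{M}, and \eqref{M} with any larger exponent implies \eqref{Mo}. Let $\Pc$ be the class of distributions satisfying \eqref{S} and \eqref{M}, and $\Pc^\circ$ the class satisfying \eqref{S} and \eqref{Mo}. The theorems are stated for $\Xc=\R^d$ with any $d\ge3$. \emph{All upper bounds hold uniformly over all separable metric spaces.}

The natural units of ball mass, margin, number of neighbors and regret are
\begin{equation}\label{units}
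p=(L^2N)^{-\frac1{2\alpha+1}},\qquad\Delta=Lp^\alpha,\qquad K=Np,\qquad R(N)=C_0\Delta^{1+\beta}=C_0\Big(\frac{L^{1/\alpha}}{N}\Big)^{\theta},
\end{equation}
where $\theta=\alpha(1+\beta)/(2\alpha+1)$. Note that $K\Delta^2=1$. We write $a_N\sim b_N$ if $a_N/b_N\to1$, and $\Phi$ for the standard normal distribution function.

\section{Main results}
We first describe the limiting problem. One observes
\begin{equation}\label{wn}
dZ(u)=h(u)\,du+dW(u),\qquad u\ge0,
\end{equation}
where $W$ is a Brownian motion. One must guess the sign of a number $t$ that is tied to $h$, and a wrong guess costs $|t|$.

\begin{defi}
A \emph{profile} is a pair $(t,h)$ in which $t\ne0$, $h$ is bounded and measurable with compact support, and $|\int_0^uh-tu|\le u^{1+\alpha}$ for all $u\ge0$. A measure $\nu$ on $\R\setminus\{0\}$ is \emph{admissible} for \eqref{M} if $\nu(|t|\le\tau)\le\tau^\beta$ for all $\tau>0$, and for \eqref{Mo} if $\int|t|^{-\beta}d\nu\le1$. A \emph{prior} is a finite list of profiles $(t_l,h_l)$ with weights $\pi_l>0$ such that $\sum_l\pi_l\delta_{t_l}$ is admissible. Its Bayes risk is
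\begin{equation}\label{bayes}
\E\min_{y=\pm1}\ \sum_{l:\,yt_l<0}\pi_l|t_l|\exp\Big(\int h_l\,dW-\frac12\|h_l\|_2^2\Big).
\end{equation}
Let $\kappa$ and $\kappa^\circ$ be the suprema of \eqref{bayes} over priors for \eqref{M} and \eqref{Mo}, respectively.
\end{defi}

These two numbers depend only on $\alpha$ and $\beta$.

\begin{theorem}\label{thm:limit}
We have $0<\kappa^\circ\le\kappa<\infty$ and, with the infima taken over all classifiers,
\[\inf_{\hat g}\sup_{\Pc}\Regret(\hat g)\sim\kappa R(N),\qquad\inf_{\hat g}\sup_{\Pc^\circ}\Regret(\hat g)\sim\kappa^\circ R(N).\]
Both limits are attained by classifiers that use the data only through $Y_{(1)},Y_{(2)},\dots$.
\end{theorem}

In the worst case, therefore, no method improves on nearest neighbor methods by any fixed percentage. Under the moment condition the limiting problem can be solved explicitly.

\begin{theorem}\label{thm:explicit}
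Let $z_0$ maximize $z^{2\theta}\Phi(-z)$ over $z>0$. Then
\[\kappa^\circ=\left(\frac{(1+2\alpha)(1+\alpha)^{1+1/\alpha}}{2\alpha^2}\right)^{\theta}z_0^{2\theta}\,\Phi(-z_0).\]
The minimax regret over $\Pc^\circ$ is attained asymptotically by
\[\sign\sum_{i\le k_*}\Big(1-\big(i/k_*\big)^\alpha\Big)Y_{(i)},\qquad k_*=\left(\frac{(1+2\alpha)z_0^2}{2\alpha^2(1+\alpha)L^2}\right)^{\frac1{2\alpha+1}}N^{\frac{2\alpha}{2\alpha+1}}.\]
\end{theorem}

Second-order smoothness in $\R^d$ corresponds to $\alpha=2/d$. For that exponent the weights above are, up to discretization, those of OWNN \cite{Sam12}. They were designed to be best among nonnegative weights at one distribution. With $k_*$ neighbors they are minimax among all classifiers.

To compare other weights, call $w$ a \emph{kernel} if it is a bounded, nonincreasing, left-continuous probability density on $(0,\infty)$ with bounded support. Its rule is $\sign\sum_iw(i/K)Y_{(i)}$, and tuning means replacing $w$ by the best dilation $w(\cdot/c)/c$. Set
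\[\sigma_w^2=\int w^2,\qquad b_w=(1+\alpha)\int u^\alpha w(u)\,du,\qquad I_\alpha=2\Big(\frac{1+\alpha}{1+2\alpha}\Big)^{1+1/\alpha},\qquad\eff(w)=\frac{I_\alpha}{\sigma_w^2\,b_w^{1/\alpha}}.\]

\begin{theorem}\label{thm:weights}
Every kernel has $\eff(w)\le1$, with equality for $w\propto(1-u^\alpha)_+$. There is a number $\klin$, depending only on $\alpha$ and $\beta$, such that the tuned rule $\hat g_w$ satisfies
\[\sup_{\Pc^\circ}\Regret(\hat g_w)\sim\kappa^\circ R\big(\eff(w)N\big),\qquad\sup_{\Pc}\Regret(\hat g_w)\sim\klin R\big(\eff(w)N\big).\]
Moreover, $\klin>\kappa$.
\end{theorem}

Thus $\eff(w)$ is the fraction of the data with which the minimax classifier on $\Pc^\circ$ would match $\hat g_w$. For the oracle $k$NN it equals $I_\alpha$. On $\Pc$ the kernels compare with one another in exactly the same way, but none of them is minimax.

\section{The price of splitting the data}
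Now let $s$ machines hold $n=N/s$ observations each.

\begin{defi}
In a \emph{$q$-ary protocol} the machines speak once each, in turn. Machine $j$ sends one of $q$ symbols, chosen as an arbitrary function of the query, its own data, the earlier messages and a shared random seed. The prediction is an arbitrary function of the query, the messages and the seed.
\end{defi}

BigNN is a binary protocol. So is any vote, weighted or not, of local support vector machines, forests or networks. For a standard normal variable $\xi$, let
\[e_q=1-\min_{A\subset\R,\ |A|\le q}\E\min_{a\in A}(\xi-a)^2.\]
The minimizing set is unique, hence symmetric \cite{GL00}. Rounding to it defines the Lloyd--Max quantizer $Q$, a nondecreasing odd step function with $\E\,\xi Q(\xi)=\E\,Q(\xi)^2=e_q$. At a jump we round at random. One has $e_2=2/\pi$, $e_4\approx0.88$ and $e_8\approx0.97$ \cite{Max60}.

Let $w$ be a step kernel, equal to $w_j$ on $(u_{j-1},u_j]$ for $0=u_0<\dots<u_J$, and put $k=K/s$. On each machine, block $1$ consists of the neighbors of ranks $1,\dots,\lfloor u_1k\rfloor$, and block $j\ge2$ of those of ranks $\lfloor u_{j-1}k\rfloor+2,\dots,\lfloor u_jk\rfloor$. In the \emph{quantized vote}, each machine sends $Q(D)$, where
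\begin{equation}\label{D}
D=\frac1{\sigma_w\sqrt k}\sum_{j=1}^Jw_j\sum_{i\in\text{block }j}Y_{(i)},
\end{equation}
and the prediction is the sign of the sum of the messages. For $q=2$ this is a plain majority vote, and for $q=2$, $J=1$ it is bigNN.

\begin{theorem}\label{thm:split}
Fix $q\ge2$, and let $s\to\infty$ with $s=o(N^{2\alpha/(2\alpha+1)})$.
\begin{enumerate}
\item[(a)] Every $q$-ary protocol has worst-case regret at least $(\kappa^\circ-o(1))R(e_qN)$ over $\Pc^\circ$, and at least $(\kappa-o(1))R(e_qN)$ over $\Pc$.
\item[(b)] For a step kernel $w$, the tuned quantized vote has worst-case regret asymptotic to $\kappa^\circ R(e_q\eff(w)N)$ over $\Pc^\circ$, and to $\klin R(e_q\eff(w)N)$ over $\Pc$.
\item[(c)] The minimax regret of $q$-ary protocols over $\Pc^\circ$ is asymptotic to $\kappa^\circ R(e_qN)$.
\end{enumerate}
\end{theorem}

The upper limit on $s$ is the one assumed in \cite{QDC19}. In this range, the theorem answers their questions about relative performance and optimal schemes. On either class, bigNN needs exactly $\pi/2$ times as many observations as the oracle $k$NN, however many machines there are. On $\Pc^\circ$, a majority vote of suitably weighted neighbor rules is optimal among all one-bit protocols, so the only way to do better is to send longer messages. For $\alpha=2/d$ and $\beta=1$ the regret ratio $e_2^{-\theta}$ is the factor $(\pi/2)^{4/(d+4)}$ of \cite{DQC18}, and part (a) shows that no other one-bit method avoids it in the worst case. Table \ref{tab} evaluates the formulas.

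\begin{table}[h]
\centering
\caption{Fraction of the sample size retained, relative to the minimax classifier on $\Pc^\circ$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
&$\alpha=1$&$\alpha=1/2$&$\alpha=1/5$&$\alpha\to0$\\
\midrule
Oracle $k$NN&0.89&0.84&0.79&0.74\\
BigNN&0.57&0.54&0.50&0.47\\
Best one-bit protocol&0.64&0.64&0.64&0.64\\
Best two-bit protocol&0.88&0.88&0.88&0.88\\
\bottomrule
\end{tabular}
\end{table}

\section{Adaptation to unknown parameters}
The classifiers above are tuned with knowledge of the class. We return to undivided data and ask whether this knowledge is needed.

\begin{theorem}\label{thm:adapt}
\begin{enumerate}
\item[(a)] There is one sequence of classifiers, not depending on $(\alpha,L,\beta,C_0)$, that attains both limits in Theorem \ref{thm:limit} whenever $\alpha\beta<1$.
\item[(b)] Let $\alpha\beta\ge1$, $\alpha'>\alpha$ and $L>L_0(\alpha')$. Under either margin condition, a sequence of classifiers with the minimax rate for smoothness $\alpha'$ has, for some $c>0$ and all large $N$, worst-case regret at least $c(\log N)^\theta R(N)$ for smoothness $\alpha$.
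\end{enumerate}
\end{theorem}

Part (a) combines Theorem \ref{thm:limit} with the standard analysis of hold-out selection \cite{Mas07}. Part (b) combines our construction with the two-point argument of Lepski \cite{Lep90}. When $\alpha\beta\ge1$, the whole boundary region can sit at a single query point, and classification inherits the cost of pointwise adaptation.

\section{Conclusion}
We have found the exact asymptotic minimax regret under the standard assumptions of nearest neighbor theory, and shown that the ordered labels of the neighbors suffice to attain it. Under the moment margin condition the answer is explicit, both for undivided data and for each message length.

Some questions remain open. Under the tail condition we have no closed form for $\kappa$, and the two bounds for protocols differ by the factor $\klin/\kappa$. Our least favorable distributions are singular and have many scales. The exact regret over smaller classes, such as those with pointwise smoothness or a regular density, may be lower.

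\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}
\Large\bf Supplement: Proofs
\end{center}

\section{Notations and preliminary results}
Constants $c,C>0$ may depend on the class parameters and on fixed grids, kernels and priors. They never depend on $N$, the metric space, the distribution or the query. Unless stated otherwise, each argument covers both margin conditions, with the corresponding meaning of ``admissible''.

\subsection*{The neighbors of a query}
Fix $x\in\supp(\mu)$ and let $\rho_i=\rho(x,X_i)$. Break ties with independent uniform variables $\zeta_i$, and put
\[U_i=(1-\zeta_i)\,\mu(B^o(x,\rho_i))+\zeta_i\,\mu(B(x,\rho_i)).\]
The $U_i$ are uniform on $[0,1]$, and their order is the neighbor order. Define
\[t=f(x)/\Delta,\qquad H(u)=(p\Delta)^{-1}\,\E\big[Y_1\ind\{U_1\le pu\}\big],\quad0\le u<1/p.\]
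Given $u>0$, choose $r$ with $\mu(B^o(x,r))\le pu\le\mu(B(x,r))$. If $r=0$, then $\Delta H(u)/u=f(x)$. Otherwise $\Delta H(u)/u$ is a convex combination of $f(B^o(x,r))$ and $f(B(x,r))$. By \eqref{S}, and because an open ball is an increasing union of closed ones, both are within $L(pu)^\alpha=\Delta u^\alpha$ of $f(x)$. Hence
\begin{equation}\label{env}
|H(u)-tu|\le u^{1+\alpha}.
\end{equation}
We also record a consequence of the convexity of $u^{1+\alpha}$:
\begin{equation}\label{ext}
|a-tu_*|\le u_*^{1+\alpha}\ \text{ and }\ |t|\le(1+\alpha)u_*^\alpha\quad\Longrightarrow\quad|a-tu|\le u^{1+\alpha}\ \text{ for all }u\ge u_*.
\end{equation}
It allows a profile to be continued by $h=0$ beyond $u_*$.

Consider a sample of size $n\le N$ with $k=np\to\infty$, and let $V(u)=U_{(\lfloor uk\rfloor+1)}/p$. For a fixed grid $0=u_0<u_1<\dots<u_J$, put $V_0=0$ and $V_j=V(u_j)$. Block $j$ consists of the observations with $V_{j-1}<U_i/p<V_j$, as in \eqref{D}. It has a deterministic size $n_j=k(u_j-u_{j-1})+O(1)$. Let
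\[m_j=\frac{H(V_j)-H(V_{j-1})}{V_j-V_{j-1}}.\]

\begin{lemma}\label{lem:blocks}
Given $V_1,\dots,V_J$, the label sums of the blocks are independent, and the $j$th is distributed as a sum of $n_j$ independent signs with mean $\Delta m_j$. For each $a\ge1$, $V_j\to u_j$ in $L^a$, and $\|m_j-t\|_a\le C$ for large $k$.
\end{lemma}
\begin{proof}
Given these order statistics, the blocks are independent, and the unordered members of block $j$ are independent draws of $(U,Y)$ conditioned on $V_{j-1}<U/p<V_j$. This gives the first claim. The spacing $p(V_j-V_{j-1})$ has the law $\mathrm{Beta}(n_j+1,n-n_j)$. So $V_j-V_{j-1}\to u_j-u_{j-1}$ in probability, and each of its positive and negative moments is eventually bounded. Finally, $|m_j-t|\le2V_j^{1+\alpha}/(V_j-V_{j-1})$ by \eqref{env}.
\end{proof}

For the undivided sample, where $k=K$, let $Z_N(u)=K^{-1/2}\sum_{i\le uK}Y_{(i)}$.

\begin{lemma}\label{lem:clt}
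(a) For each $a\ge1$, $\|Z_N(u)-t\lfloor uK\rfloor/K\|_a\le C$ for all $t$ and all $u$ in a bounded set.

(b) Along any sequence of distributions and queries with $t$ bounded, the conditional law of $(Z_N(u_j)-H(V_j))_{j\le J}$ given $V_1,\dots,V_J$ converges weakly, in probability, to the law of $(W(u_j))_{j\le J}$.
\end{lemma}
\begin{proof}
(a) Given $V(u)$, the variable $K^{1/2}Z_N(u)$ is distributed as a sum of $\lfloor uK\rfloor$ independent signs whose mean is within $\Delta V(u)^\alpha$ of $\Delta t$. Use $\Delta=K^{-1/2}$, Hoeffding's inequality and the moments of $V(u)$, which is monotone in $u$.

(b) The labels between the blocks contribute $O(K^{-1/2})$. After scaling by $K^{-1/2}$, the $j$th block sum has conditional mean $n_jm_j/K=H(V_j)-H(V_{j-1})+o_P(1)$ and conditional variance $u_j-u_{j-1}+o_P(1)$. Apply the central limit theorem to each block.
\end{proof}

The next lemma turns bounds at a query into bounds on the regret.

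\begin{lemma}\label{lem:int}
Fix $T\ge1$. Suppose that a classifier errs at $x$ with probability at most $\epsilon(t)+o(1)$, uniformly for $0<|t|\le T$, and at most $C_1|t|^{-\beta-2}$ for $|t|>T$. Then its worst-case regret, divided by $R(N)$, is at most
\[\sup_{\nu\ \mathrm{admissible}}\int_{|t|\le T}|t|\,\epsilon(t)\,d\nu+C_\beta C_1/T+o(1).\]
\end{lemma}
\begin{proof}
Let $\nu_N$ be the law of $f(X)/\Delta$, divided by $C_0\Delta^\beta$. The normalized regret is at most the $\nu_N$-integral of $|t|$ times the error bound. Once $T\Delta\le1/2$, the restriction of $\nu_N$ to $[-T,T]$ is admissible. Also $\nu_N(|t|\le\tau)\le(2\tau)^\beta$ for all $\tau$. Summing over the sets $2^iT<|t|\le2^{i+1}T$ bounds the rest.
\end{proof}

\subsection*{The least favorable distributions}
We want many query points whose neighborhoods can be prescribed separately. The difficulty is that the neighbors must satisfy \eqref{S} as well. We give them noiseless labels, and arrange that each is closer to a large mass of its own class than to any query or any point of the other class.

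\begin{lemma}\label{lem:sites}
For each $M$ there are distinct points $x_1,\dots,x_M$ in the plane $\R^2\times\{0\}$ and pairs $z_0^\pm,\dots,z_M^\pm$ of mirror images in this plane, such that:
\begin{enumerate}
\item[(i)] $x_i$ is strictly closer to $z_i^\pm$ than to any other of these points;
\item[(ii)] each $z_i^+$ is strictly closer to $z_0^+$ than to any $z_j^-$ or $x_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_i=(\cos\frac iM,\sin\frac iM)$ and $b_i=(-\sin\frac{i-1/2}M,\cos\frac{i-1/2}M)$. Then $\langle b_i,a_i\rangle>0>\langle b_i,a_j\rangle$ for $j<i$. Put
\[z_0^\pm=(0,0,\pm1),\qquad z_i^\pm=r_i(b_i,\pm2),\qquad x_i=r_i'(a_i,0),\]
and choose $r_1,r_1',r_2,r_2',\dots$ successively, each sufficiently large. A point far enough out is farther from every earlier point than these are from one another, so it preserves the relations already obtained. Moreover, a point far enough out in a direction $v$ is closer to $y$ than to $y'$ whenever $y,y'$ are earlier points with $\langle v,y\rangle>\langle v,y'\rangle$.

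The direction $(a_i,0)$ has inner product $r_i\langle b_i,a_i\rangle$ with $z_i^\pm$. For large $r_i$ this exceeds the norm of every earlier point, which gives (i). The direction $(b_i,2)$ has inner product $2$ with $z_0^+$, and a negative inner product with $x_j$ and $z_j^-$ for $j<i$. Also $|z_i^+-z_i^-|=4r_i>\sqrt5r_i+1\ge|z_i^+-z_0^+|$. This gives (ii).
\end{proof}

Replace each $z_i^+$ by a closed segment $I_i^+$ starting there, and let $I_i^-$ be its mirror image. For $i\ge1$ the segment points directly away from $x_i$. Make the segments so short that they are disjoint and that (i) and (ii) hold for all choices of points on them.

Take numbers $\ell,\omega>0$ and $A\le1/2$, values $\tau_i\in[-A,A]$, and measurable functions $g_i:[0,\ell]\to[-A,A]$. Define a distribution of $(X,Y)$ as follows.
\begin{itemize}
\item Each $x_i$ is an atom of mass $\omega$, with $f(x_i)=\tau_i$.
\item For $i\ge1$, parametrize $I_i^\pm$ affinely by $v\in[0,\ell]$, starting at $z_i^\pm$. It carries the mass $\frac12(1\pm g_i(v))\,dv$.
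\item The remaining mass $1-M(\ell+\omega)$ is spread uniformly over $I_0^+\cup I_0^-$.
\item On $I_i^\pm$, for every $i\ge0$, we set $f=\pm1$.
\end{itemize}

\begin{lemma}\label{lem:smooth}
There is $c_0=c_0(\alpha,L)>0$ such that this distribution satisfies \eqref{S} whenever
\[M(\ell+\omega)\le c_0,\qquad2A\le L\ell^\alpha,\qquad\Big|\int_0^vg_i-\tau_iv\Big|\le Lv^{1+\alpha}\quad\text{for all }i\text{ and }v\le\ell.\]
\end{lemma}
\begin{proof}
Let $B$ be a closed ball and $B^o$ the corresponding open ball. Suppose first that the center is $x_i$. By (i), a growing ball covers $I_i^\pm$ before it meets anything else. When it has reached the parameter $v\in[0,\ell]$,
\[|f(B)-\tau_i|=\frac{|\int_0^vg_i-\tau_iv|}{\omega+v}\le Lv^\alpha\le L\mu(B^o)^\alpha.\]
Any larger ball has $\mu(B^o)\ge\ell$. It is mirror symmetric, so pairing mirror points gives $|f(B)|\le A$. Hence $|f(B)-\tau_i|\le2A\le L\mu(B^o)^\alpha$.

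Now let the center lie on a positive segment; the negative case is symmetric. If $B$ meets the support only in positive segments, then $f(B)=1$. Otherwise $B^o\supset I_0^+$ by (ii). Put $\gamma=M(\ell+\omega)$ and $m=\mu(B)\ge(1-\gamma)/2$. Then
\[0\le1-f(B)\le\frac{2m-1+\gamma}m\le L_0(\alpha)m^\alpha+\frac{2\gamma}{1-\gamma}.\]
A sphere meets a segment in at most two points, so $\mu(B^o)\ge m-\gamma$. Since $L>L_0(\alpha)$, the right side is at most $L(m-\gamma)^\alpha$ when $\gamma$ is small.
\end{proof}

We now \emph{plant} a prior $(\pi_l,t_l,h_l)$. Let $|\pi|=\sum_l\pi_l$, and let $A_0$ bound all $|t_l|$ and $|h_l|$. Choose $\bar u$ beyond the supports of the $h_l$, with $\bar u^\alpha\ge2A_0$. For a fixed $\eps\in(0,1)$, set
\[M=\Big\lfloor\frac1{p\log N}\Big\rfloor,\qquad\ell=p\bar u,\qquad\omega=\frac{(1-\eps)C_0\Delta^\beta|\pi|}M,\qquad A=A_0\Delta.\]
Then $M\to\infty$, $M(\ell+\omega)\to0$ and, because $\beta>0$, $\omega=o(p)$. Give each $i$ an independent type $l$, with probabilities $\pi_l/|\pi|$, and put $\tau_i=\Delta t_l$ and $g_i(v)=\Delta h_l(v/p)$. Write $\pr_{i,l}$ for probability when $i$ has type $l$ and the other types are held fixed.

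\begin{lemma}\label{lem:plant}
The worst-case regret of any classifier $\hat g$, divided by $C_0\Delta^{1+\beta}$, is at least
\begin{equation}\label{planted}
\frac{1-\eps}M\sum_{i=1}^M\E\sum_l\pi_l|t_l|\,\pr_{i,l}\big(\hat g(x_i)\ne\sign t_l\big)-o(1),
\end{equation}
where $\E$ averages over the other types.
\end{lemma}
\begin{proof}
For large $N$, Lemma \ref{lem:smooth} gives \eqref{S} for every assignment of types. By the law of large numbers, with probability tending to one the atoms of each type $l$ have total mass at most $C_0\Delta^\beta\pi_l$. Since $|f|=1$ off the atoms and $C_0\ge1$, the margin condition then holds. The first term of \eqref{planted} is the normalized regret incurred at the atoms, averaged over all assignments. That quantity is at most $A_0|\pi|$ for each assignment, so the assignments outside the class contribute $o(1)$.
\end{proof}

\section{Proof for Theorem \ref{thm:limit}}
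\begin{proof}
A measure admissible for \eqref{Mo} is admissible for \eqref{M}, so $\kappa^\circ\le\kappa$. A prior containing both signs has positive Bayes risk, and such priors exist by \eqref{ext}. The rule $\sign Z(1)$ errs with probability at most $\Phi(1-|t|)$, so $\kappa<\infty$. In the rest of this proof, $\kappa$ stands for either constant.

\emph{Lower bound.} Plant a prior. Fix $i$ and all the other types, and let $\pr_0$ correspond to $\tau_i=0$, $g_i=0$. Under $\pr_{i,l}$, one observation has density $1+\psi_l$ with respect to $\pr_0$, where
\[\psi_l=Y\Delta h_l(v/p)\ \text{ on }I_i^\pm,\qquad\psi_l=Y\Delta t_l\ \text{ at }x_i,\qquad\psi_l=0\ \text{ elsewhere}.\]
Let $\Gamma$ be the Gram matrix of the $h_l$. The vector $\psi=(\psi_l)_l$ satisfies
\begin{equation}\label{score}
\E_0\psi=0,\qquad|\psi|\le C\Delta,\qquad\E_0\psi\psi^\top=p\Delta^2\big(\Gamma+O(\omega/p)\big).
\end{equation}
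Let $\Lambda_l$ be the likelihood ratio of the whole sample. As $Np\Delta^2=1$, a Taylor expansion and the central limit theorem show that $(\log\Lambda_l)_l$ converges in law under $\pr_0$ to $(\int h_l\,dW-\frac12\|h_l\|_2^2)_l$. For every classifier,
\begin{equation}\label{minLR}
\sum_l\pi_l|t_l|\,\pr_{i,l}\big(\hat g(x_i)\ne\sign t_l\big)\ge\E_0\min_{y=\pm1}\sum_{l:\,yt_l<0}\pi_l|t_l|\Lambda_l.
\end{equation}
The integrand is continuous and nonnegative, so the lower limit of the right side is at least \eqref{bayes}. This is uniform in $i$ and in the other types. Apply Lemma \ref{lem:plant}, let $\eps\to0$, and take the supremum over priors.

\emph{Upper bound, step 1: a finite-dimensional game.} Fix $T\ge1$ and $\eps>0$. Take a grid $0<u_1<\dots<u_J$ with
\[(1+\alpha)T^{1+\beta}u_1^{\alpha+1/2}\le\eps,\qquad u_{j+1}\le(1+\eps)u_j,\qquad(1+\alpha)u_J^\alpha\ge T.\]
A parameter of the game is a pair $(t,a)$ with $0<|t|\le T$ and $a\in\R^J$ in the box $|a_j-tu_j|\le u_j^{1+\alpha}$. One observes $(a_j+W(u_j))_j$ and loses $|t|$ for a wrong sign. Nature picks a finitely supported measure on the parameters whose $t$-marginal is admissible. Its total mass is at most $T^\beta$.

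A rule is a function $\delta:\R^J\to[0,1]$, the probability of answering $+1$. The rules form a convex weak* compact subset of $L^\infty(\R^J)$, and nature's measures form a convex set. The risk is affine in each argument, weak* continuous in $\delta$, and continuous in the measure for total variation. By the minimax theorem \cite{Sion58}, some $\delta$ has worst-case risk equal to the supremum $v_*$ of the Bayes risks. The densities of the observation are all bounded by one integrable function. So we may take $\delta$ continuous, with worst-case risk at most $v_*+\eps$.

\emph{Step 2: comparison with $\kappa$.} For a parameter $(t,a)$, define $H$ by
\[H(u)=tu+(a_1-tu_1)(u/u_1)^{1+\alpha}\quad\text{on }[0,u_1],\]
by linear interpolation of $H(u_j)=a_j$ on $[u_1,u_J]$, and by $H=a_J$ afterwards. The grid conditions and \eqref{ext} give $|H(u)-tu|\le\lambda^{2\alpha+1}u^{1+\alpha}$, where $\lambda^{2\alpha+1}=(1+\eps)^{1+\alpha}$.

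Consider model \eqref{wn} with $h=H'$. The Brownian rescaling $Z(u)\mapsto\lambda Z(u/\lambda^2)$ turns $(t,H')$ into a profile with first entry $t/\lambda$. Dividing nature's weights by $\lambda^\beta$ then gives a prior. So when the whole path is observed, each of nature's measures has Bayes risk at most $\lambda^{1+\beta}\kappa$.

The path consists of independent pieces: its values on the grid, the bridges between consecutive grid points, and the increments after $u_J$. Apart from the grid values, only the bridge on $[0,u_1]$ depends on the parameter. Its drift has Cameron--Martin norm at most $(1+\alpha)u_1^{\alpha+1/2}$, which also bounds its total variation distance from a bridge without drift. An observer of the grid values can therefore simulate the path and lose at most $\eps$ in risk. Hence
\begin{equation}\label{value}
v_*\le\lambda^{1+\beta}\kappa+\eps.
\end{equation}

\emph{Step 3: the classifier.} If $|Z_N(1)|>T/2$, predict $\sign Z_N(1)$. Otherwise predict $+1$ with probability $\delta(Z_N(u_1),\dots,Z_N(u_J))$.

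Apply Lemma \ref{lem:clt}(a) at $u=1$ and Markov's inequality. They give a constant $C_1$, independent of $T$ and of the grid, with the following two properties. For $|t|>T$, the classifier errs with probability at most $C_1|t|^{-\beta-2}$. For $|t|\le T$, the first clause produces an error with probability at most $C_1T^{-\beta-2}$.

Let $\epsilon(t)$ be the largest error probability of $\delta$ over the box belonging to $t$. For $|t|\le T$, the vector $(H(V_j))_j$ of the query is within $o_P(1)$ of that box, by \eqref{env}. Since $\delta$ is continuous, Lemma \ref{lem:clt}(b) shows that $\delta$ errs with probability at most $\epsilon(t)+o(1)$, uniformly.

The function $|t|\epsilon(t)$ is continuous on $[-T,T]$, and rounding $|t|$ upward to a finite grid preserves admissibility. Thus $\int_{|t|\le T}|t|\epsilon(t)\,d\nu\le v_*+\eps$ for every admissible $\nu$. By Lemma \ref{lem:int} and \eqref{value}, the worst-case regret divided by $R(N)$ has upper limit at most
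\[\lambda^{1+\beta}\kappa+2\eps+(1+C_\beta)C_1/T.\]
Letting $T\to\infty$ and $\eps\to0$ slowly enough with $N$ gives the required classifiers.
\end{proof}

\section{Proof for Theorems \ref{thm:explicit} and \ref{thm:weights}}
For $b,\sigma>0$, define
\[\Psi(b,\sigma)=\sup_{\nu\ \mathrm{admissible}}\int|t|\,\Phi\Big(\frac{b-|t|}\sigma\Big)d\nu.\]
By truncation and upward rounding, finitely supported measures on $(0,\infty)$ give the same supremum.

\begin{lemma}\label{lem:linear}
The rule of a kernel $w$ has worst-case regret asymptotic to $\Psi(b_w,\sigma_w)R(N)$.
\end{lemma}
\begin{proof}
Let $\lambda_w$ be the finite measure on $(0,\infty)$ with $\lambda_w([u,\infty))=w(u)$. The rule is the sign of $\int Z_N\,d\lambda_w$, and
\[\int u\,d\lambda_w=1,\qquad\int u^{1+\alpha}d\lambda_w=b_w,\qquad\int W\,d\lambda_w=\int w\,dW.\]
Take $t>0$; the other case is symmetric. Lemma \ref{lem:clt}(a), with the inequalities of Minkowski and Markov, bounds the error probability by $Ct^{-\beta-2}$.

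For bounded $t$, let $G_N(u)=Z_N(u)-H(V(u))$. This process is bounded in $L^2$, uniformly on the support of $\lambda_w$, and its finite-dimensional laws converge to those of $W$. A Monte Carlo sum at $J$ independent points drawn from the normalized $\lambda_w$ approximates $\int G_N\,d\lambda_w$ within $CJ^{-1/2}$ in $L^2$, and likewise for $W$. Hence $\int G_N\,d\lambda_w$ converges in law to $N(0,\sigma_w^2)$. By \eqref{env},
\begin{equation}\label{drift}
\int H(V(u))\,d\lambda_w\ge t-b_w+o_P(1).
\end{equation}
The error probability is therefore at most $\Phi((b_w-t)/\sigma_w)+o(1)$. Lemma \ref{lem:int}, with $T\to\infty$, gives the upper bound.

For the lower bound, take a finitely supported admissible measure $\sum_l\pi_l\delta_{t_l}$ with all $t_l>0$. Let $h_l(u)=t_l-(1+\alpha)u^\alpha$ on $[0,u_*]$ and $h_l=0$ afterwards. Choose $u_*$ beyond the support of $w$, and so large that these are profiles by \eqref{ext}. Plant this prior. Since $\omega=o(p)$, at an atom of type $l$ we have $H(u)\to t_lu-u^{1+\alpha}$ uniformly on $[0,u_*]$. Then \eqref{drift} is an equality, and Lemma \ref{lem:plant} finishes the proof.
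\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:explicit}]
For $t>0$ let $h_t(u)=(t-(1+\alpha)u^\alpha)_+$, which vanishes beyond $u_t=(t/(1+\alpha))^{1/\alpha}$. By \eqref{ext}, $(t,h_t)$ is a profile, and
\[\|h_t\|_2^2=c_\alpha t^{2+1/\alpha},\qquad c_\alpha=\frac{2\alpha^2}{(1+2\alpha)(1+\alpha)^{1+1/\alpha}}.\]
Give weight $t^\beta/2$ to each of $(t,h_t)$ and $(-t,-h_t)$. This is a prior for \eqref{Mo}, with Bayes risk $F(t)=t^{1+\beta}\Phi(-\|h_t\|_2)$. The maximum of $F$ is at the point $t_0$ with $\|h_{t_0}\|_2=z_0$. So
\[\kappa^\circ\ge F(t_0)=c_\alpha^{-\theta}z_0^{2\theta}\Phi(-z_0).\]

Now let $w=h_{t_0}/\int h_{t_0}$. Its rule is the one in the theorem, because $k_*=Ku_{t_0}$. We have
\[\frac{t-b_w}{\sigma_w}=\frac1{\|h_{t_0}\|_2}\int h_{t_0}(u)\big(t-(1+\alpha)u^\alpha\big)du.\]
At $t_0$, this affine function has the same value and derivative as $t\mapsto\|h_t\|_2$. Therefore $\tilde F(t)=t^{1+\beta}\Phi((b_w-t)/\sigma_w)$ satisfies $\tilde F(t_0)=F(t_0)$ and $\tilde F'(t_0)=0$. As $\tilde F$ is log-concave, $t_0$ maximizes it. Under \eqref{Mo} we have $\Psi(b_w,\sigma_w)=\max\tilde F=F(t_0)$. Lemma \ref{lem:linear} and Theorem \ref{thm:limit} now give $\kappa^\circ=F(t_0)$, and show that the rule is minimax.
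\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:weights}]
For every kernel and every $t>0$, we have $t-b_w\le\int wh_t\le\sigma_w\|h_t\|_2$. Taking $t=(1+2\alpha)b_w$ yields $\sigma_w^2b_w^{1/\alpha}\ge I_\alpha$. For $w\propto(1-u^\alpha)_+$ one finds $b_w=(1+\alpha)/(1+2\alpha)$ and $\sigma_w^2=2b_w$, so equality holds.

As $w$ is dilated, $(b_w,\sigma_w)$ runs through the whole curve $\sigma^2b^{1/\alpha}=I_\alpha/\eff(w)$. The function $\Psi$ is lower semicontinuous and at least $\Phi(-1)\max(b,\sigma)^{1+\beta}$, so it has a minimum on each such curve. Let $\Psi_*$ be its minimum on $\sigma^2b^{1/\alpha}=I_\alpha$. Since $\Psi$ is homogeneous of degree $1+\beta$,
\begin{equation}\label{scaling}
\min\{\Psi(b,\sigma):\sigma^2b^{1/\alpha}=I_\alpha/y\}=y^{-\theta}\Psi_*\qquad(y>0).
\end{equation}
Under \eqref{Mo}, $\Psi_*=\kappa^\circ$ by Theorem \ref{thm:explicit}. Under \eqref{M}, define $\klin=\Psi_*$. The two asymptotic formulas now follow from Lemma \ref{lem:linear}, since $y^{-\theta}R(N)=R(yN)$.

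To prove $\klin>\kappa$, we exhibit a rule in model \eqref{wn} whose risk stays below $\klin$ by a fixed amount for all priors. Let $w$ attain $\klin$, and let $\varphi(t)=t\,\Phi((b_w-t)/\sigma_w)$. Fix a large $\bar u$ and put $\tau=6\bar u^\alpha$. If $|Z(\bar u)|>2\bar u^{1+\alpha}$, answer $\sign Z(\bar u)$. Otherwise answer $\sign\int w\,dZ$.

Let $t>0$. The first clause gives a wrong answer with probability at most $\Phi(-(t+\bar u^\alpha)\sqrt{\bar u})$. For $t\ge\tau$ it gives the right answer, except with probability at most $\Phi(-t\sqrt{\bar u}/2)$. So the expected loss at any profile is at most
\[\varphi(|t|)\,\ind\{|t|<\tau\}+|t|\exp\big(-\bar u(|t|+\bar u^\alpha)^2/16\big).\]
Against an admissible $\nu$, the second term integrates to at most $C\exp(-\bar u^{1+2\alpha}/16)$. For the first term, restrict $\nu$ to $|t|<\tau$ and add an atom of mass $(2^\beta-1)\tau^\beta$ at $2\tau$. The result is still admissible for \eqref{M}. Hence
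\[\int_{|t|<\tau}\varphi(|t|)\,d\nu\le\klin-(2^\beta-1)\tau^\beta\varphi(2\tau)\le\klin-\exp(-C\bar u^{2\alpha}).\]
The constants do not depend on $\bar u$, so for large $\bar u$ the gain exceeds the loss.
\end{proof}

\section{Proof for Theorem \ref{thm:split}}
\begin{proof}
(a) Plant a prior, with $p$ and $\Delta$ computed from $e_qN$ in place of $N$. Then $C_0\Delta^{1+\beta}=R(e_qN)$, and Lemma \ref{lem:plant} is unchanged. Inequality \eqref{minLR} holds with $\Lambda_l$ the likelihood ratio of the seed and the messages for the query $x_i$. It suffices to show that its right side has lower limit at least \eqref{bayes}, along any sequence of protocols, indices $i$ and other types. We work under $\pr_0$.

The likelihood ratio of the data on machine $j$ is $\prod(1+\psi_l)=1+S_{jl}+E_{jl}$, where $S_{jl}$ is the sum of $\psi_l$ over its $n$ observations and $E_{jl}$ collects the products of two or more factors. Write $S_j=(S_{jl})_l$. By \eqref{score}, $N\E_0\psi\psi^\top\to\Gamma/e_q$, and the assumption on $s$ means that $s\Delta^2\to0$. Orthogonality of the products and a direct computation give
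\begin{equation}\label{mom}
\E_0E_{jl}^2=O(s^{-2}),\qquad\E_0S_{jl}^4=O(\Delta^2/s+s^{-2})=O(s^{-2}).
\end{equation}
Moreover, $\sqrt sS_j$ converges to $N(0,\Gamma/e_q)$ in law and in second moments, hence in the Wasserstein distance $W_2$.

Let $\Fc_j$ be generated by the seed and the first $j$ messages. Put $\bar S_j=\E_0(S_j|\Fc_j)$ and $\bar E_{jl}=\E_0(E_{jl}|\Fc_j)$. The data of machine $j$ are independent of $\Fc_{j-1}$, so these are martingale differences, and
\[\Lambda_l=\prod_{j=1}^s(1+\bar S_{jl}+\bar E_{jl}).\]

Fix a unit vector $a$. Given $\Fc_{j-1}$, the variable $a^\top\bar S_j$ takes at most $q$ values. The least root mean square error in approximating a variable by $q$ values is a $1$-Lipschitz function of its law for $W_2$. Therefore
\begin{align*}
s\,\E_0\big[(a^\top\bar S_j)^2\big|\Fc_{j-1}\big]&=s\,\E_0(a^\top S_j)^2-s\,\E_0\big[(a^\top S_j-a^\top\bar S_j)^2\big|\Fc_{j-1}\big]\\
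&\le\frac{a^\top\Gamma a}{e_q}-(1-e_q)\frac{a^\top\Gamma a}{e_q}+o(1)=a^\top\Gamma a+o(1),
\end{align*}
uniformly in $a$, $j$ and the past. So $\Sigma=\sum_j\E_0(\bar S_j\bar S_j^\top|\Fc_{j-1})$ satisfies $\Sigma\preceq\Gamma+\eps_NI$ for a deterministic sequence $\eps_N\to0$.

By Jensen's inequality, \eqref{mom} also holds for $\bar S_{jl}$ and $\bar E_{jl}$. Consequently $\sum_j\bar E_{jl}$, $\sum_j\bar E_{jl}^2$, $\max_j|\bar S_{jl}|$ and $\sum_j\bar S_{jl}^2-\Sigma_{ll}$ all tend to zero in probability. Hence
\[\log\Lambda_l=\sum_j\bar S_{jl}-\tfrac12\Sigma_{ll}+o_P(1).\]

Given $\Fc_s$, draw $G\sim N(0,\Sigma')$ with $\Sigma'=\Gamma+\eps_NI-\Sigma$, and put $\Lambda_l'=\Lambda_l\exp(G_l-\Sigma'_{ll}/2)$. The new factors have conditional mean one. By concavity of the minimum, replacing $\Lambda$ by $\Lambda'$ can only decrease the right side of \eqref{minLR}.

Write $G$ as a sum of $s$ conditionally independent, identically distributed Gaussian vectors. Then $\sum_j\bar S_j+G$ is a sum of martingale differences. Their conditional covariances add up to $\Gamma+\eps_NI$, and their fourth moments add up to $O(1/s)$. By the martingale central limit theorem \cite{HH80}, the sum converges in law to $N(0,\Gamma)$. So $(\log\Lambda'_l)_l$ has the same limit law as in the proof of Theorem \ref{thm:limit}, and we conclude as there.

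\medskip
(b) Fix the step kernel, and write $b=b_w$, $\sigma=\sigma_w$. We return to the units \eqref{units}, in which $k=np\to\infty$ and $k\Delta^2=1/s$. Take $t>0$ and apply Lemma \ref{lem:blocks} to one machine. The conditional mean of $Q(D)$ is a function $G(m)$ of $m=(m_j)_j$, nondecreasing in each coordinate.

Compare independent signs $Y_i$ of means $\Delta m_j$ with fair signs. The likelihood ratio is $\prod_j\prod_{i\in\text{block }j}(1+\Delta m_jY_i)$. Its terms of degree at least two have squared $L^2$ norm at most $\exp(y)-1-y$, where $y=\Delta^2\sum_jn_jm_j^2\le C|m|^2/s$. Since $Q$ is odd, $G(0)=0$. Thus
\begin{equation}\label{expand}
G(m)=s^{-1/2}\sum_j\gamma_jm_j+O(|m|^2/s),\qquad\gamma_j=\E_{\mathrm{fair}}\Big[Q(D)\,k^{-1/2}\!\!\sum_{i\in\text{block }j}\!\!Y_i\Big].
\end{equation}
For $y\le1$ this follows from the Cauchy--Schwarz inequality. For $y>1$ it holds because $G$ is bounded and the linear term is $O(\sqrt y)$. The central limit theorem for fair signs, and $\E\,\xi Q(\xi)=e_q$, give $\gamma_j\to e_qw_j(u_j-u_{j-1})/\sigma$.

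Suppose first that $t$ is bounded. Put $w_{J+1}=0$. Up to terms that vanish in $L^1$,
\begin{equation}\label{drift2}
\sum_jw_j(u_j-u_{j-1})m_j=\sum_j(w_j-w_{j+1})H(V_j)\ge t-b,
\end{equation}
by Lemma \ref{lem:blocks} and \eqref{env}. Hence $\sqrt s\,\E Q(D)\ge e_q(t-b)/\sigma-o(1)$. The same likelihood expansion gives $\E Q(D)^2\to e_q$. The $s$ messages are bounded, independent and identically distributed, so the vote errs with probability at most
\begin{equation}\label{voteerr}
\Phi\big(\sqrt{e_q}\,(b-t)/\sigma\big)+o(1).
\end{equation}

Next let $t$ exceed a large constant, and put $\tau=\min(t,c_1\sqrt s)$ for a small constant $c_1$. Replacing each $m_j$ by $\min(m_j,\tau)$ does not increase $G$, and $|\min(m_j,\tau)-\tau|\le|m_j-t|$. So \eqref{expand} yields, for large $N$,
\[\E Q(D)\ge\frac{c\tau-C}{\sqrt s}-\frac{C(\tau^2+1)}s\ge\frac{c\tau}{2\sqrt s}.\]
By Hoeffding's inequality the vote errs with probability at most $\exp(-c\tau^2)$. When $t\le s$, this is at most $\exp(-c't)$.

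When $t>s$, the variable $D$ is the sum of a constant that is at least $ct/\sqrt s\ge c\sqrt t$ and a variable with all moments bounded. An error requires $Q(D)\le0$ on some machine. By Markov's inequality and a union bound over the $s<t$ machines, this has probability at most $Ct^{-\beta-2}$.

Lemma \ref{lem:int} now bounds the worst-case regret by $(\Psi(b,\sigma/\sqrt{e_q})+o(1))R(N)$. At the atoms planted in the proof of Lemma \ref{lem:linear}, both \eqref{drift2} and \eqref{voteerr} are asymptotic equalities. So this bound is attained, by Lemma \ref{lem:plant}. Tuning and \eqref{scaling} with $y=e_q\eff(w)$ give (b).

\medskip
(c) Step kernels that approximate $w\propto(1-u^\alpha)_+$ have efficiencies tending to one. Combine (a) and (b).
\end{proof}

\section{Proof for Theorem \ref{thm:adapt}}
\begin{proof}
(a) The classifier in the proof of Theorem \ref{thm:limit} is specified by $T$, a grid, a continuous $\delta$ and the scale $K$. We may take $T$ integer, the grid rational, and $\delta$ in a countable set that is dense for locally uniform convergence. Enumerate these triples once and for all.

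Reserve $N''=\lceil N/\log N\rceil$ observations for validation. On the other $N'\sim N$, train the $N^2$ candidates given by the first $N$ triples and $K\in\{1,\dots,N\}$, counting missing neighbors as zero. Select the candidate with the fewest validation errors.

Fix a class with $\alpha\beta<1$, and $\eps>0$. Increasing $L$ by a factor $1+o(1)$ enlarges the class and makes the scale $K$ for sample size $N'$ an integer. So for large $N$, some candidate has worst-case regret at most $(\kappa+\eps)R(N)$, with $\kappa^\circ$ in place of $\kappa$ for $\Pc^\circ$.

Condition on the training part. Let $r_g$ be the excess risk of a candidate $g$, and $\hat r_g$ its empirical version on the validation set. For every $\tau>0$, the margin condition gives $\pr(g(X)\ne\sign f(X))\le C\tau^\beta+r_g/\tau$. So the excess loss of $g$ has variance at most $Cr_g^{\beta/(1+\beta)}$. Let $y_N=(\log N)/N''$. By Bernstein's inequality, a union bound and Young's inequality, with probability at least $1-1/N$ all candidates satisfy
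\[|\hat r_g-r_g|\le C\sqrt{r_g^{\beta/(1+\beta)}y_N}+Cy_N\le\eps r_g+C_\eps y_N^{(1+\beta)/(2+\beta)}.\]
The selected classifier therefore has regret at most
\[\frac{1+\eps}{1-\eps}(\kappa+\eps)R(N)+C_\eps' y_N^{(1+\beta)/(2+\beta)}+\frac1N.\]
The condition $\alpha\beta<1$ is equivalent to $\theta<(1+\beta)/(2+\beta)$, so the last two terms are $o(R(N))$. Let $\eps\to0$.

\medskip
(b) Let $\tau=(c_1\log N/N)^{\alpha/(2\alpha+1)}$ for a small constant $c_1$. Use Lemma \ref{lem:smooth} with
\[M=1,\qquad A=\tau,\qquad\omega=C_0\tau^\beta,\qquad\ell=(2\tau/L)^{1/\alpha'},\]
and put $v_0=(2\tau/L)^{1/\alpha}\le\ell$. Let $P'$ have $\tau_1=-\tau$ and $g_1\equiv-\tau$. Let $P$ have $\tau_1=\tau$, with $g_1=\tau$ on $[0,v_0]$ and $g_1=-\tau$ on $(v_0,\ell]$. For large $N$, $P'$ is $(\alpha',L)$-smooth, $P$ is $(\alpha,L)$-smooth, and both satisfy \eqref{M} and \eqref{Mo}.

The two distributions differ only on a set of mass $v_0+\omega$, which is at most $C\tau^{1/\alpha}$ because $\beta\ge1/\alpha$. On that set $|dP/dP'-1|\le C\tau$. Hence
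\[1+\chi^2(P^N\|P'^N)\le\exp(CN\tau^{2+1/\alpha})=N^{Cc_1}.\]

Let $\theta'>\theta$ be the rate exponent for $\alpha'$. A classifier with regret $O(N^{-\theta'})$ under $P'$ predicts $+1$ at $x_1$ with $P'$-probability $O(N^{-\theta'}/(\omega\tau))=O(N^{\theta-\theta'})$. Choose $c_1$ with $Cc_1<\theta'-\theta$. By the Cauchy--Schwarz inequality, the $P$-probability of this prediction tends to zero. The regret under $P$ is then at least $\omega\tau/2=c(\log N)^\theta R(N)$.
\end{proof}

\end{document}
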